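\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nw}{\mathcal{N}_\omega}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\dH}{\mathrm{d}_{\mathrm{H}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Lower Bound for Computing the Quadratic Numerical Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
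Approximating the quadratic numerical range of a block matrix of norm at most one within Hausdorff distance $\eps$ is shown to require $\Omega(\eps^{-3}\log n_0)$ products with the matrix or its adjoint in the worst case, provided that $\eps$ is small and the smaller block dimension $n_0$ exceeds a fixed power of $1/\eps$. The bound covers all adaptive randomized algorithms and already holds for detecting a gap along a fixed segment. Up to logarithmic factors in $1/\eps$ and the dimension, $\eps^{-1}$ products suffice for the numerical range, and an algorithm for the quadratic numerical range with $\eps^{-5}$ products is given.
\end{abstract}

\section{Introduction}

An enclosure of the spectrum of a large matrix is useful to the extent that it is both tight and affordable. When the matrix is only available through its action on vectors, the natural measure of cost is the number of matrix-vector products.

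The numerical range $W(\A)=\{\langle\A z,z\rangle\mid\norm z=1\}$ of $\A\in\C^{n\times n}$ is cheap in this sense. Being convex, it can be recovered from extreme eigenvalues of Hermitian matrices \cite{Johnson}, and the Lanczos method finds each of them to accuracy $\eps\norm\A$ with $O(\eps^{-1/2}\log n)$ products \cite{KW}.

For a matrix $\A=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ on $\C^n=\C^{n_1}\oplus\C^{n_2}$, a tighter enclosure is the quadratic numerical range (QNR) of Langer and Tretter \cite{LT},
\[
W^2(\A)=\bigcup_{\norm x=\norm y=1}\sigma(M_{x,y}),\qquad
M_{x,y}=\begin{bmatrix}\langle Ax,x\rangle&\langle By,x\rangle\\ \langle Cx,y\rangle&\langle Dy,y\rangle\end{bmatrix}.
\]
It can reveal spectral gaps, see \cite{LMMT,Tretter}, and Liechti and Tretter \cite{LiechtiTretter} recently proved that it can have holes. Jacob, Vorberg and Wyss \cite{JVW} showed that randomly sampled points of the QNR concentrate in high dimensions. They proposed an ascent method, steered by a grid of boxes, which performs far better in experiments but comes without a bound on its cost. This leaves open how fast any method can be.

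Lower bounds for arbitrary adaptive algorithms are known for extreme eigenvectors and eigenvalues of symmetric matrices \cite{SER,BHSW}, where they reflect the Lanczos rate. Chen and Urschel \cite{ChenUrschel} proved upper and lower bounds for the approximation of $W(\A)$ from a single Krylov subspace. We know of no earlier lower bound for general algorithms that is specific to the QNR.

In this article an \emph{algorithm} knows $n_1$ and $n_2$ and accesses a matrix with $\norm\A\le1$ through products $\A z$ and $\A^*z$. It may be adaptive and randomized, arithmetic is exact, and all other computations are free. Both methods discussed in \cite{JVW} are of this kind. We prove that approximating $W^2(\A)$ within Hausdorff distance $\eps$ takes
\[
\Omega(\eps^{-3}\log n_0),\qquad n_0=\min\{n_1,n_2\},
\]
products in the worst case, if $\eps$ is small and $n_0$ exceeds a fixed power of $1/\eps$ (Theorem~\ref{thm:lower}). This is more than the number of boxes of side $\eps$ in the whole picture. In contrast, $O(\eps^{-1}\log(1/\eps)\log(n/\eps))$ products suffice for $W(\A)$. We also show that $O(\eps^{-5}\log^2(1/\eps)\log(n/\eps))$ products suffice for $W^2(\A)$ (Theorem~\ref{thm:upper}). For blocks of comparable size the dependence on the dimension is therefore logarithmic. The optimal exponent of $1/\eps$ lies between $3$ and $5$, and we do not determine it.

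The hard matrices have a gap of width $\eps$ along a segment of fixed length. The gap stays open only if a two-parameter family of Hermitian matrices is positive, and an eigenvalue of size $-\eps^2$ is enough to bridge it. Such an eigenvalue can be hidden at any of about $\eps^{-2}$ parameter values, and we show that these cannot be examined faster together than one at a time.

The article is arranged as follows. Section~\ref{sect:gaps} characterizes gaps for a class of matrices by a positivity condition, and Section~\ref{sect:hiding} encodes a given matrix polynomial in such a gap. The lower bound is proved in Section~\ref{sect:lower} and the upper bound in Section~\ref{sect:upper}.

A few conventions are used throughout. For a square matrix $T$ we put $\Re T=(T+T^*)/2$, and $\norm T_F$ is its Frobenius norm. The smallest distance between two sets is $\dist$, their Hausdorff distance is $\dH$, and $B_R(0)$ is the open disc of radius $R$. Constants $c_0,c_1,\dots$ and those implied by $O$, $\Omega$, $\lesssim$ and $\asymp$ are positive and absolute unless stated otherwise.

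\section{Multipliers and Gaps in the Quadratic Numerical Range}\label{sect:gaps}

For $\omega=(\alpha,\beta)\in\C^2$ and $\lambda\in\C$ let
\[
H_\omega(\A,\lambda)=\Re\left(\begin{bmatrix}\alpha&0\\0&-\beta\end{bmatrix}(\A-\lambda)\right).
\]
Multipliers of this type were used for spectral enclosures by B\"ogli and Marletta \cite{BM}. We start by rephrasing the definition of the QNR.

\begin{lemma}\label{lem:zero}
Let $n_1,n_2\ge2$. Then $\lambda\in W^2(\A)$ if and only if there is a $z\ne0$ with $\langle H_\omega(\A,\lambda)z,z\rangle=0$ for all $\omega\in\C^2$.
\end{lemma}

\begin{proof}
Write $z=(z_1x,z_2y)$ with unit vectors $x,y$ and scalars $z_1,z_2$. The condition says that the $i$-th entry of $(M_{x,y}-\lambda)(z_1,z_2)^\top$ vanishes whenever $z_i\neq0$. An eigenvector of $M_{x,y}$ for $\lambda$ satisfies it. Conversely, if the condition holds and $z_1z_2\ne0$, then $\lambda\in\sigma(M_{x,y})$. If $z_2=0$, then $\lambda=\langle Ax,x\rangle$, and choosing $y\perp Cx$ makes $M_{x,y}$ triangular. The case $z_1=0$ is symmetric.
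\end{proof}

In this section and the next we fix
\[
\M=\begin{bmatrix}2\iu&2+2\iu\\2+2\iu&4\end{bmatrix},\qquad a=4+2\iu,\qquad\lambda_0=2+\iu,
\]
and abbreviate $u=\Re(\alpha(\lambda-2\iu))$, $v=\Re(\beta\lambda)$ and $\Nw=-H_\omega(\M,\lambda)$. The first row of $\Nw$ is $\big(u,\ \bar\beta(1-\iu)-\alpha(1+\iu)\big)$, and
\begin{equation}\label{eq:detN}
\det\Nw=u\,\Re(\beta(4-\lambda))-2(|\alpha|^2+|\beta|^2)-4\Im(\alpha\beta).
\end{equation}
Let $\Omega_\lambda=\{\omega\ne0\mid\Nw\ge0\}$.

\begin{lemma}\label{lem:cone}
There is an $r>0$ such that the following holds for $|\lambda-\lambda_0|\le3r$. The real linear map $\omega\mapsto\Nw$ is a bijection onto the Hermitian $2\times2$ matrices. Every $\omega\in\Omega_\lambda$ has $\alpha\beta\ne0$, and if it is scaled so that $|\alpha\beta|=1$, then
\[
|\alpha|,\ \Re\alpha,\ \Re\beta,\ v,\ \Re(\alpha(a-\lambda))\ \asymp\ 1,\qquad\text{and}\qquad u\gtrsim1\ \text{ if }\ \Im(\alpha\bar\beta)\ge0.
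\]
\end{lemma}

\begin{proof}
By compactness of the sphere $\norm\omega=1$ it suffices to prove injectivity and the strict positivity of these quantities at $\lambda=\lambda_0$. On the vectors $(1,0)$, $(2-\iu,-2-2\iu)$, $(0,1)$ and $(2+2\iu,2-\iu)$ the quadratic form of $\Nw$ then takes the values
\[
\Re(\alpha(2-\iu)),\quad\Re(\alpha(2+11\iu)),\quad\Re(\beta(2-\iu)),\quad\Re(\beta(2+11\iu)).
\]
This proves injectivity. Now let $\omega\in\Omega_{\lambda_0}$. If a diagonal entry of $\Nw$ vanishes, so does the off-diagonal entry, which means $\bar\beta=\iu\alpha$. Hence $\alpha\beta\ne0$. The numbers $1$ and $2+\iu=\lambda_0=a-\lambda_0$ are combinations of $2-\iu$ and $2+11\iu$ with positive coefficients, so $\Re\alpha$, $\Re\beta$, $v$ and $\Re(\alpha(a-\lambda_0))$ are positive. Finally, $u=0$ forces $\alpha\in\iu(2+\iu)\R$ and $\bar\beta=\iu\alpha$, so that $\Im(\alpha\bar\beta)=\Re(\alpha^2)<0$.
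\end{proof}

For a block matrix $\B$ on $\mathcal K_1\oplus\mathcal K_2$ we regard $\M\oplus\B$ as a block matrix on $(\C\oplus\mathcal K_1)\oplus(\C\oplus\mathcal K_2)$. The $4\times4$ example in \cite{LiechtiTretter} is also a direct sum of this kind. One positive definite matrix $H_\omega(\B,\lambda)$ already excludes $\lambda$ from $W^2(\B)$. The effect of the summand $\M$ is that a whole cone of multipliers has to be checked.

\begin{prop}\label{prop:criterion}
Let $\mathcal K_1,\mathcal K_2\ne\{0\}$, let the lower right block of $\B$ be zero, and let $|\lambda-\lambda_0|\le3r$. Then $\lambda\notin W^2(\M\oplus\B)$ if and only if $H_\omega(\B,\lambda)$ is positive definite for every $\omega\in\Omega_\lambda$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:cone}, each $z\in\mathcal K_1\oplus\mathcal K_2$ determines a Hermitian $2\times2$ matrix $Z(z)$, continuous in $z$, with $\trace(\Nw Z(z))=\langle H_\omega(\B,\lambda)z,z\rangle$ for all $\omega$. The positivity condition in the statement says that $Z(z)$ is positive definite for all $z\ne0$. On the other hand, Lemma~\ref{lem:zero} shows that $\lambda\in W^2(\M\oplus\B)$ if and only if $Z(z)=ww^*$ for some $z\ne0$ and $w\in\C^2$.

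The first condition clearly excludes the second. Suppose that the first fails at $z'\neq0$. For $0\ne z''\in\mathcal K_2$ the matrix $Z(z'')$ is positive definite, because $v>0$ on $\Omega_\lambda$. On a path from $z''$ to $z'$ that avoids $0$ there is thus a point where $Z$ is positive semidefinite and singular, that is, of the form $ww^*$.
\end{proof}

\section{Hiding a Matrix Polynomial in a Gap}\label{sect:hiding}

A perturbation of size $\delta$ moves the QNR of a matrix of norm $O(1)$ by $O(\sqrt\delta)$, see \cite[Lemma~5.3]{JVW}. We want this square root to be attained for a two-parameter family of multipliers at once.

Write $\lambda=\lambda_0+s+\iu t$ with $s,t\in\R$. For $\omega\in\Omega_\lambda$ define $\varphi$ and $\psi$ by $\arg\alpha=\varphi+\psi$ and $\arg\beta=\varphi-\psi$, with both arguments in $(-\pi/2,\pi/2)$. Then $\cos\varphi\gtrsim1$ by Lemma~\ref{lem:cone}. For a large integer $K$ let $e=K^{-1/2}(1,\dots,1)^\top\in\C^K$ and $f=e\otimes(0,1)^\top$, and put
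\begin{align*}
F_0&=v\,\Re(\alpha(a-\lambda))-2(|\alpha|^2+|\beta|^2),\\
\Lambda&=\operatorname{diag}\big(|\alpha|^2\cos^2(\pi l/K)+|\beta|^2\sin^2(\pi l/K)\big)_{l=1}^K,\\
\Xi&=\tfrac12\Lambda\otimes I_2+ee^*\otimes
\begin{bmatrix}\frac12\Re(\alpha\beta)&-\frac12\Im(\alpha\beta)-v\Re\alpha\\[2pt] -\frac12\Im(\alpha\beta)-v\Re\alpha&uv-\frac12\Re(\alpha\beta)\end{bmatrix}.
\end{align*}

\begin{lemma}\label{lem:flat}
Let $|\lambda-\lambda_0|\le3r$, $\omega\in\Omega_\lambda$ and $|\alpha\beta|=1$. Then
\begin{equation}\label{eq:F0}
F_0=\det\Nw+4t\sin2\psi .
\end{equation}
Moreover, $\langle\Xi g,g\rangle\gtrsim\norm g^2$ for $g\perp f$, and there is a vector $\hat g$ with $\langle\hat g,f\rangle=1$, $\norm{\hat g}\lesssim1$ and $\Xi\hat g=\mu f$, where
\begin{equation}\label{eq:mu}
\mu=\frac{v}{\cos^2\varphi}\big(u\sin^2\psi-t\,\Re\alpha\,\sin2\psi\big)+O(1/K).
\end{equation}
\end{lemma}

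\begin{proof}
We insert $2\Re p\,\Re q=\Re(pq)+\Re(p\bar q)$ into $F_0$ and \eqref{eq:detN}. Then $2(F_0-\det\Nw)$ is the real part of
\[
\alpha\beta\big[(a-\lambda)\lambda-(\lambda-2\iu)(4-\lambda)-8\iu\big]+\alpha\bar\beta\big[(a-\lambda)\bar\lambda-(\lambda-2\iu)(4-\bar\lambda)\big].
\]
The first bracket is $0$ and the second is $-8\iu t$, which gives \eqref{eq:F0}.

The number $\langle\Lambda^{-1}e,e\rangle$ is a Riemann sum for $\frac1\pi\int_0^\pi(|\alpha|^2\cos^2\vartheta+|\beta|^2\sin^2\vartheta)^{-1}\,\mathrm d\vartheta=1$. Therefore
\begin{equation}\label{eq:riemann}
\min\{\langle\Lambda g,g\rangle\mid\langle g,e\rangle=1\}=\langle\Lambda^{-1}e,e\rangle^{-1}=1+O(1/K).
\end{equation}
A vector $g\perp f$ is a pair $(g_1,g_2)$ of vectors in $\C^K$ with $g_2\perp e$, and
\[
2\langle\Xi g,g\rangle=\langle\Lambda g_1,g_1\rangle+\cos2\varphi\,|\langle g_1,e\rangle|^2+\langle\Lambda g_2,g_2\rangle\gtrsim\norm g^2
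\]
by \eqref{eq:riemann} and $1+\cos2\varphi\gtrsim1$. Since $\norm\Xi\lesssim1$, the minimizer $\hat g$ of $\langle\Xi g,g\rangle$ subject to $\langle g,f\rangle=1$ exists and has norm $O(1)$. It satisfies $\Xi\hat g=\mu f$, where $\mu$ is the minimum. Minimizing first with $\langle g_1,e\rangle$ fixed, we get $\mu=\det\Xi_0/\cos^2\varphi+O(1/K)$ from \eqref{eq:riemann}, where
\[
\Xi_0=\begin{bmatrix}\cos^2\varphi&-\sin\varphi\cos\varphi-v\Re\alpha\\-\sin\varphi\cos\varphi-v\Re\alpha&\sin^2\varphi+uv\end{bmatrix}.
\]
Here $\det\Xi_0=v\big[u\cos^2\varphi-\Re\alpha\,(\Im(\alpha\beta)+v\Re\alpha)\big]$. Expanding in real and imaginary parts shows $\Im(\alpha\beta)+v\Re\alpha=u\Re\beta+t\Im(\alpha\bar\beta)$. Together with $\Re\alpha\,\Re\beta=\cos^2\varphi-\sin^2\psi$ this yields \eqref{eq:mu}.
\end{proof}

\begin{theo}\label{thm:encode}
There are constants $c_1>0$, $R\ge2$ and a disc $\mathcal D\subset B_R(0)$ such that the following holds for all sufficiently small $\delta>0$. Let $X_0=X_0^*$, $X_1$, $X_2=X_2^*$ and $E\ge0$ be matrices of norm at most one on a space $\X$, let
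\[
X(\zeta)=X_0+\Re(\zeta X_1)+|\zeta|^2X_2,\qquad\mathcal S_\delta=\lambda_0-\iu c_1\sqrt\delta+[-r,r],
\]
and let $n_1,n_2\ge9\delta^{-2}\dim\X$. Then there is a matrix $\A=\A_0+J^*EJ$ on $\C^{n_1}\oplus\C^{n_2}$, with $\A_0$ and $J$ of norm $O(1)$ and independent of $E$, which has these properties.
\begin{itemize}
\item[(i)] If $E+X(\zeta)\ge\delta I$ for all $|\zeta|\le R$, then $\dist(W^2(\A),\mathcal S_\delta)>c_1\sqrt\delta$.
\item[(ii)] If $RE+X(\zeta)$ has an eigenvalue $\le-\delta$ for some $\zeta\in\mathcal D$, then $W^2(\A)$ meets $\mathcal S_\delta$.
\end{itemize}
\end{theo}

\begin{proof}
By Lemma~\ref{lem:cone} there are constants $\kappa$ and $R\geq2$ such that $\kappa'=\kappa v\Re\alpha/|\alpha|^2$ lies in $[1,R]$ and $\zeta=\beta/\bar\alpha$ has modulus at most $R$ whenever $\omega\in\Omega_\lambda$ and $|\lambda-\lambda_0|\le3r$. Let $K=\lceil\delta^{-2}\rceil$ and let $\eta>0$ be a small constant. On $\mathcal K=\C^K\otimes\C^2\otimes\X$ consider
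\[
F=F_0I+\eta\Big(\Xi\otimes I+ff^*\otimes\big(\kappa v\Re\alpha\,E+|\alpha|^2X_0+\Re(\alpha\beta X_1)+|\beta|^2X_2\big)\Big).
\]
Collecting terms, we find
\[
F=v\,\Re\big(\alpha(\tilde A-\lambda P)\big)-\tfrac14\big(|\alpha|^2S+|\beta|^2T\big)+\tfrac12\Re(\alpha\beta U)
\]
with matrices $\tilde A=aI+O(\eta)$, $U=O(\eta)$ and Hermitian matrices $P=I+O(\eta)$, $S,T=8I+O(\eta)$, none of which depends on $\omega$ or $\lambda$. The matrix $E$ only enters through the summand $\eta\kappa ff^*\otimes E$ of $\tilde A$. For small $\eta$ we may let $\tilde B$ and $\tilde C^*$ be the block rows of the positive square root of $\left[\begin{smallmatrix}S&U\\U^*&T\end{smallmatrix}\right]$ and define
\[
\B=\begin{bmatrix}P^{-1/2}\tilde AP^{-1/2}&P^{-1/2}\tilde B\\\tilde CP^{-1/2}&0\end{bmatrix}\quad\text{on }\mathcal K\oplus\mathcal K^2.
\]
The lower right block of $H_\omega(\B,\lambda)$ is $vI$, and its Schur complement is $v^{-1}P^{-1/2}FP^{-1/2}$. To reach the prescribed dimensions we append diagonal entries $a$ to the first block of $\B$ and zeros to the second. By Lemma~\ref{lem:cone} this only appends positive diagonal entries to $H_\omega(\B,\lambda)$ for $\omega\in\Omega_\lambda$. We set $\A=\M\oplus\B$. By Proposition~\ref{prop:criterion}, $\lambda\notin W^2(\A)$ if and only if $F$ is positive definite for all $\omega\in\Omega_\lambda$ with $|\alpha\beta|=1$.

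For such an $\omega$ write $g\in\mathcal K$ as $g=\hat g\otimes x+g'$ with $g'\in f^\perp\otimes\X$. Then $\norm x\le\norm g\lesssim\norm x+\norm{g'}$ and
\begin{equation}\label{eq:form}
\langle Fg,g\rangle=F_0\norm g^2+\eta\Big[\mu\norm x^2+\langle(\Xi\otimes I)g',g'\rangle+|\alpha|^2\big\langle(\kappa'E+X(\zeta))x,x\big\rangle\Big].
\end{equation}

(i) A point $\lambda$ within distance $c_1\sqrt\delta$ of $\mathcal S_\delta$ has $|\lambda-\lambda_0|\le3r$ and $-2c_1\sqrt\delta\le t\le0$. The last two terms in the bracket of \eqref{eq:form} are together $\gtrsim\norm{g'}^2+\delta\norm x^2$, which absorbs the error $O(\delta^2)$ in \eqref{eq:mu}.

If $\sin2\psi<0$, then $F_0\ge4|t\sin2\psi|$ by \eqref{eq:F0}, and $\mu\ge-O(|t\sin2\psi|+\delta^2)$ because $u\ge0$. Thus $F$ is positive definite if $\eta$ was chosen small enough. If $\sin2\psi\ge0$, then $u\gtrsim1$, so the bracket is $\gtrsim(\delta+\sin^2\psi)\norm g^2$. At the same time $F_0\ge-8|t\sin\psi|\ge-8c_1(\delta+\sin^2\psi)$, and $F$ is positive definite if $c_1$ is small compared with $\eta$.

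(ii) For $\zeta=\varrho^{-2}\e^{2\iu\varphi}$ near $1$ take $\alpha=\varrho\e^{\iu\varphi}$ and $\beta=\varrho^{-1}\e^{\iu\varphi}$, so that $\psi=0$. By \eqref{eq:detN},
\[
\det\Nw=h(\zeta)-(s\cos\varphi-t\sin\varphi)^2,\qquad h(\zeta)=(2\cos\varphi+\sin\varphi)^2-2(\varrho^2+\varrho^{-2})-4\sin2\varphi .
\]
For $\varrho=1$ we have $h=-3\sin^2\varphi-2\sin2\varphi$, which is small and positive for small $\varphi<0$. Hence there is a disc $\mathcal D$ near $1$ on which $0<h<r^2/16$ and $|\varphi|<1/2$. For $\zeta\in\mathcal D$ let $t=-c_1\sqrt\delta$ and $s=(\sqrt{h(\zeta)}+t\sin\varphi)/\cos\varphi$. Then $\lambda\in\mathcal S_\delta$, $\det\Nw=0$ and $u=\varrho(2\cos\varphi+\sin\varphi+\sqrt{h(\zeta)})>0$, so $\omega\in\Omega_\lambda$. Lemma~\ref{lem:flat} gives $F_0=0$ and $\mu=O(\delta^2)$. If $x$ is an eigenvector as in (ii) and $g=\hat g\otimes x$, then \eqref{eq:form} is negative. Hence $\lambda\in W^2(\A)$.
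\end{proof}

\section{A Lower Bound for the Number of Products}\label{sect:lower}

It remains to find $E$ and $X$ for which the two cases of Theorem~\ref{thm:encode} are hard to tell apart. We plant an approximate kernel vector of a Wishart matrix in one of $N$ known subspaces, and then let $\zeta$ select the subspace.

\subsection{Planted Kernel Vectors}

Let $L\ge6$ be an integer, $N+1\ge2$ a power of two and $k$ a multiple of $N+1$. Put
\[
d=Lk,\qquad m=d-k,\qquad d'=d-2k .
\]
We always assume $NL\le d^{1/200}$, and $o(1)$ refers to $d\to\infty$, uniformly in everything else. Let $\Pi$ be the projection of $\R^d$ onto the first $4k$ coordinates. The nonconstant rows of a Sylvester--Hadamard matrix provide diagonal matrices $\chi_1,\dots,\chi_N$ with
\[
\chi_j^2=\Pi,\qquad\trace\chi_j=0,\qquad\trace(\chi_i\chi_j)=0\quad(i\ne j).
\]
With $\bar P=I-\frac12\Pi$, each $P_j=\bar P+\frac12\chi_j$ is a coordinate projection of rank $d'$.

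We consider two laws for $G\in\R^{m\times d}$. Under $\PP_0$ the entries are independent and standard Gaussian. Under $\PP_\theta$, $\theta>0$, we draw $j$ uniformly, then $\xi$ uniformly from the unit sphere of $\operatorname{ran}P_j$, and then independent centered Gaussian rows with covariance $(I+\theta\xi\xi^\top)^{-1}$.

\begin{prop}\label{prop:query}
Let $\mathcal E$ be an event determined by an algorithm that forms $q\le10^{-3}NL\log d$ products of $G^\top G$ with real vectors. Then
\[
\liminf_{\theta\to\infty}\PP_\theta(\mathcal E)\ge0.9\,\PP_0(\mathcal E)-o(1).
\]
\end{prop}

\begin{proof}
Note that $q\le d^{0.01}$. By Fatou's lemma we may assume that the algorithm is deterministic. We may also assume that its vectors $v_1,\dots,v_q$ are orthonormal.

\emph{Step 1: the likelihood ratio.} Let $u_1,\dots,u_q$ arise from $Gv_1,\dots,Gv_q$ by the Gram--Schmidt process, and let $y_t=G^\top u_t$. Since $G^\top Gv_t=\sum_{s\le t}\langle y_s,v_t\rangle y_s$, the vectors $y_1,\dots,y_t$ determine the first $t$ answers. We use the conditioning argument for Wishart matrices from \cite{BHSW} in the following form. Under $\PP_0$ and given $(u_s,y_s)_{s\le t}$, the matrix $G_t=G-\sum_{s\le t}u_sy_s^\top$ is a standard Gaussian map from $\{v_1,\dots,v_t\}^\perp$ to $\{u_1,\dots,u_t\}^\perp$. This follows by induction from rotation invariance, since step $t$ exposes one column and then one row of $G_{t-1}$. In particular
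\[
y_t=a_tv_t+z_t,
\]
where, given the past, $a_t>0$, $a_t^2$ is chi-squared with $m-t+1$ degrees of freedom, and $z_t$ is standard Gaussian in $\{v_1,\dots,v_t\}^\perp$. Let $V$, $Y$, $Z$ have the columns $v_t$, $y_t/\sqrt{d'}$, $z_t/\sqrt{d'}$, and let $\kappa=\sqrt{m/d'}$.

For fixed $\xi$, the planted law has density $(1+\theta)^{m/2}\exp(-\theta\norm{G\xi}^2/2)$ with respect to $\PP_0$. Its conditional expectation given $(u_t,y_t)_{t\le q}$ is
\[
\frac{(1+\theta)^{m/2}\exp(-\theta d'\norm{Y^\top\xi}^2/2)}{(1+\theta-\theta\norm{V^\top\xi}^2)^{(m-q)/2}}
\ \ge\ \theta^{q/2}\exp\Big(-\frac{\theta d'}2\norm{Y^\top\xi}^2+\frac{\theta(m-q)}{2(1+\theta)}\norm{V^\top\xi}^2\Big).
\]
Let $\mathcal L_j$ be the lower limit, as $\theta\to\infty$, of the average of the right side over the unit vectors $\xi\in\operatorname{ran}P_j$. By Fatou's lemma it suffices to show that, with $\PP_0$-probability $1-o(1)$, we have $\mathcal L_j\ge1-o(1)$ for at least $0.9N$ indices $j$.

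Fix $j$ and put
\[
\Theta=V^\top P_jV,\qquad\Psi=V^\top P_jY,\qquad\Gamma=Y^\top P_jY,\qquad\Sigma=\Theta-\Psi\Gamma^{-1}\Psi^\top.
\]
Here $\Gamma$ is almost surely invertible, and $\Sigma$ is the Gram matrix of the projections of the $v_t$ onto $\operatorname{ran}P_j\cap\ker Y^\top$. In a suitable orthonormal basis of $\operatorname{ran}P_j$, the first $2q$ coordinates $(x',x)\in\R^q\times\R^q$ of $\sqrt{d'}\xi$ therefore satisfy
\[
\sqrt{d'}\,Y^\top\xi=\Gamma^{1/2}x',\qquad\sqrt{d'}\,V^\top\xi=\Sigma^{1/2}x+O(\norm{x'}).
\]
The density of $w=(x',x)$ is $(1+O(q^2/d))(2\pi)^{-q}(1-\norm w^2/d')^{d'/2-q-1}$. For $\norm w^2\le2d^{1/3}$ this is $1+o(1)$ times the standard Gaussian density. Integrating over $x'$ and letting $\theta\to\infty$ gives
\[
\mathcal L_j\ge\frac{1-o(1)}{(2\pi)^{q/2}\sqrt{\det\Gamma}}\int_{\norm x^2\le d^{1/3}}\exp\Big(-\frac12\langle(I-\kappa^2\Sigma)x,x\rangle\Big)\,\mathrm dx .
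\]
Replacing $I-\kappa^2\Sigma$ by its absolute value can only decrease the integral. Furthermore, $I-\kappa^2\Sigma$ is the Schur complement of $\Gamma$ in
\[
\mathcal G=\begin{bmatrix}I-\kappa^2\Theta&\kappa\Psi\\-\kappa\Psi^\top&\Gamma\end{bmatrix},
\]
so its inverse is a block of $\mathcal G^{-1}$. If $\norm{\mathcal G^{-1}}\le d^{1/5}$, then by Markov's inequality the domain of integration carries all but $o(1)$ of the resulting Gaussian integral. In that case
\begin{equation}\label{eq:LR}
\mathcal L_j\ge(1-o(1))\,|\det\mathcal G|^{-1/2}.
\end{equation}

\emph{Step 2: the determinant.} Let $\Delta$ range over the matrices $\bar P$, $\chi_j$, $P_j$ and the products of two of them. By Gaussian and chi-squared tail bounds and a union bound, with probability $1-o(1)$ we have for all $\Delta$ and all $s\le t\le q$
\begin{equation}\label{eq:conc}
a_t=\sqrt m+O(d^{0.1}),\quad\langle\Delta z_t,v_s\rangle=O(d^{0.1}),\quad\langle\Delta z_t,z_s\rangle=\mathbf 1_{s=t}\trace\Delta+O(d^{0.6}).
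\end{equation}
We assume this from now on. Let $T_j$ be the strictly lower triangular part of $\kappa V^\top P_jZ$. Up to errors of norm $O(d^{-1/3})$, \eqref{eq:conc} gives $Y=\kappa V+Z$ and
\[
\kappa\Psi=\kappa^2\Theta+T_j,\qquad\Gamma=\kappa^2\Theta+T_j+T_j^\top+I .
\]
Add the first block column of $\mathcal G$ to the second, and then subtract the second block row from the first. The result is
\[
\begin{bmatrix}I+T_j^\top&0\\-\kappa\Psi^\top&I+T_j\end{bmatrix}+O(d^{-1/3}),
\]
and the displayed block matrix has determinant one. Consequently, if
\begin{equation}\label{eq:resolvent}
\norm{(I+T_j)^{-1}}\le d^{1/20},
\end{equation}
then $\norm{\mathcal G^{-1}}\lesssim d^{1/10}$ and $\det\mathcal G=1+O(qd^{1/10-1/3})$. By \eqref{eq:LR} this gives $\mathcal L_j\ge1-o(1)$.

\emph{Step 3: averaging over $j$.} Write $T_j=S_0+S_j$, where $S_0$ and $S_j$ are the strictly lower triangular parts of $\kappa V^\top\bar PZ$ and $\frac\kappa2V^\top\chi_jZ$. By \eqref{eq:conc}, the $(N+1)q$ vectors $\bar Pz_t/\sqrt{d-3k}$ and $\chi_jz_t/\sqrt{4k}$ have Gram matrix $I+O(d^{-1/3})$. The matrix of their scalar products with the $v_s$ thus has norm at most $1+O(d^{-1/3})$, and by \eqref{eq:conc} this remains true when the entries with $s\le t$ are set to zero. After multiplication by $m(d-3k)/d'^2=1-(L-2)^{-2}$ we obtain, for large $d$,
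\[
S_0S_0^\top+(L-3)\sum_{j=1}^NS_jS_j^\top\le I .
\]
In particular $S_0$ is a nilpotent contraction, so $\Phi=(I+S_0)^{-1}$ has norm at most $q$ and trace $q$. Since $\Phi S_0=I-\Phi$,
\[
(L-3)\sum_{j=1}^N\norm{\Phi S_j}_F^2\le\trace\big(\Phi(I-S_0S_0^\top)\Phi^\top\big)=\trace(\Phi+\Phi^\top-I)=q .
\]
Hence $\norm{\Phi S_j}_F^2\le0.02\log d$ for at least $0.9N$ indices $j$.

We conclude with the argument behind Carleman's resolvent inequality. As $\Phi S_j$ is strictly lower triangular, the singular values $\sigma_1\ge\dots\ge\sigma_q$ of $I+\Phi S_j$ have product one and $\sum_i\sigma_i^2=q+\norm{\Phi S_j}_F^2$. For the indices just found,
\[
\sigma_q^{-2}=\prod_{i<q}\sigma_i^2\le\exp\Big(\sum_{i<q}(\sigma_i^2-1)\Big)\le\exp\big(1+\norm{\Phi S_j}_F^2\big)\le\e\,d^{0.02}.
\]
Now \eqref{eq:resolvent} follows from $(I+T_j)^{-1}=(I+\Phi S_j)^{-1}\Phi$.
\end{proof}

\subsection{Selecting the Subspace by a Grid}

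We need two facts from \cite[Propositions~10.1, 10.3 and 10.4]{HMT}. The pseudoinverse of a standard Gaussian $(d'+k)\times d'$ matrix $G_1$ with $k\ge4$ satisfies
\begin{equation}\label{eq:hmt}
\norm{G_1^+}\lesssim\sqrt{d'+k}/k,\qquad\norm{G_1^+}_F\lesssim\sqrt{d'/k}
\end{equation}
with probability $1-O(2^{-k})$. For a fixed matrix $T$ and a standard Gaussian matrix $G_2$ with $2k$ columns, $\norm{TG_2}\le\norm T_F+2\sqrt{2k}\norm T$ with probability at least $1-\e^{-k}$.

\begin{prop}\label{prop:grid}
For every sufficiently large $L$ there are $N\asymp L^2$ and $\delta\asymp L^{-2}$ with the following property. For $d$ as above there is a polynomial $X$ as in Theorem~\ref{thm:encode}, independent of $G$ and with $\dim\X\lesssim Ld$, such that $E=c_2(d^{-1}G^\top G\oplus0)$ has norm at most one and satisfies
\begin{itemize}
\item the hypothesis of (i) with $\PP_0$-probability $1-o(1)$,
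\item the hypothesis of (ii) with $\PP_\theta$-probability at least $0.9-o(1)$, for all sufficiently large $\theta$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\mathcal I$ be one of the $2N$ sets $\{i\mid(\chi_j)_{ii}=1\}$ and $\{i\mid(\chi_j)_{ii}=-1\}$. Let $G_2$ consist of the columns of $G$ indexed by $\mathcal I$, and $G_1$ of the others. The part of $x\in\C^d$ outside $\mathcal I$ equals $G_1^+(Gx-G_2x_{\mathcal I})$. Under $\PP_0$ the facts above give $\norm{G_1^+}\lesssim L/\sqrt d$ and $\norm{G_1^+G_2}\lesssim\sqrt L$ with probability $1-O(2^{-k})$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:coercive}
\frac1d\norm{Gx}^2+\frac1{2L}\norm{x_{\mathcal I}}^2\ge\frac{2c_3}{L^2}\norm x^2\qquad\text{for all }x\text{ and all }\mathcal I.
\end{equation}
Under both laws, $\norm G\le3\sqrt d$ with probability $1-o(1)$.

Let $b\ge4$ be a large constant. Consider the boxes $\nu$ of a square grid of side $b/L$ that lie in $B_{2R}(0)$, and denote their centers by $o_\nu$. Give the labels $1,\dots,N$ to distinct boxes inside $\mathcal D$, where $N+1$ is the largest power of two for which this is possible. All other boxes receive the label $1$. For $i\le4k$ and a box $\nu$ with label $j$ put
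\[
p_{i\nu}=o_\nu+(\chi_j)_{ii}\frac b{4L},\qquad\rho_i(\zeta)=L\min_\nu|\zeta-p_{i\nu}| .
\]
The points $o_\nu\pm b/(4L)$ are at least $b/(2L)$ apart. For $|\zeta|\le R$ we claim, with an implied constant independent of $b$,
\begin{equation}\label{eq:sum}
\sum_\nu\frac1{1+L^2|\zeta-p_{i\nu}|^2}=\frac1{1+\rho_i(\zeta)^2}+\frac{2\pi}{b^2}\log\frac Lb+O(b^{-2}).
\end{equation}
Indeed, measure the distance $\tau$ from $\zeta$ in units of $b/L$. Apart from a nearest point, the terms with $\tau\le10$ contribute $O(b^{-2})$. Each remaining term is $b^{-2}$ times the integral of $\tau^{-2}$ over its box, up to a summable error $O(b^{-2}\tau^{-3})$. These integrals add up to $2\pi\log(L/b)+O(1)$.

By \eqref{eq:sum} there is a number $\gamma=O(\log L)$ such that $f_i(\zeta)=\gamma-\sum_\nu(1+L^2|\zeta-p_{i\nu}|^2)^{-1}$ satisfies
\begin{equation}\label{eq:fi}
0\le f_i(\zeta)-\frac{\rho_i(\zeta)^2}{1+\rho_i(\zeta)^2}\lesssim b^{-2}\qquad(|\zeta|\le R).
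\end{equation}
Let $\X$ consist of the pairs $(x,w)$ with $x\in\C^d$ and $w=(w_{i\nu})$. With a small constant $c_4$, let $\tilde X(\zeta)$ be the matrix of the quadratic form
\[
\frac\gamma L\norm{\Pi x}^2+\sum_{i,\nu}\Big((L^{-2}+|\zeta-p_{i\nu}|^2)|w_{i\nu}|^2-2L^{-3/2}\Re(\bar x_iw_{i\nu})\Big)+\frac{c_4\norm w^2-c_3\norm x^2}{L^2}.
\]
It depends on $\zeta$ in the required way. There are $O(L^2)$ boxes, so $\dim\X\lesssim Ld$ and the three coefficients have norm $O(1)$. For fixed $x$, the sum of the first two terms has the minimum $L^{-1}\sum_if_i(\zeta)|x_i|^2$, attained at
\begin{equation}\label{eq:w}
w_{i\nu}=\frac{\sqrt L\,x_i}{1+L^2|\zeta-p_{i\nu}|^2}.
\end{equation}

Assume \eqref{eq:coercive} and let $|\zeta|\le R$. Among the points $o_\nu\pm b/(4L)$ choose one nearest to $\zeta$. The indices $i$ for which $p_{i\nu}$ is the other point of that box form one of the sets $\mathcal I$. They have $\rho_i(\zeta)\ge b/4\ge1$, hence $f_i(\zeta)\ge1/2$, and all other $f_i(\zeta)$ are nonnegative. Therefore
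\[
(d^{-1}G^\top G\oplus0)+\tilde X(\zeta)\ge\min\{c_3,c_4\}L^{-2}I .
\]

Under $\PP_\theta$ let $\nu\subset\mathcal D$ be the box chosen for the label $j$, and take $\zeta=o_\nu+b/(4L)$, $x=\xi$ and $w$ as in \eqref{eq:w}. Every $i\le4k$ with $\xi_i\ne0$ has $\rho_i(\zeta)=0$. The mean of $\norm{\Pi\xi}^2$ is $2/(L-2)$, so $\norm{\Pi\xi}^2\le30/L$ with probability at least $0.9$. In that case $\norm w\lesssim1$, and by \eqref{eq:fi} the form is at most
\[
\big(O(b^{-2})+O(c_4)-c_3\big)L^{-2}\le-\tfrac12c_3L^{-2}
\]
if $b$ is large and $c_4$ is small. Moreover, $\norm{G\xi}\to0$ in probability as $\theta\to\infty$. The claim follows with $X=c_2\tilde X$ for a small constant $c_2$.
\end{proof}

\begin{theo}\label{thm:lower}
There are absolute constants $\ell,c_0,\eps_0,p>0$ such that the following holds for $0<\eps\le\eps_0$ and $n_0=\min\{n_1,n_2\}\ge\eps^{-p}$. Suppose that an algorithm distinguishes the cases
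\[
\text{(a)}\quad W^2(\A)\cap[-\ell,\ell]\ne\varnothing,\qquad\qquad\text{(b)}\quad\dist\big(W^2(\A),[-\ell,\ell]\big)>\eps
\]
with probability at least $2/3$ for every $\A$ with $\norm\A\le1$ that satisfies one of them. Then it uses at least $c_0\eps^{-3}\log n_0$ products in the worst case. The same bound holds for every algorithm that, for all $\norm\A\le1$, returns a set within Hausdorff distance $\eps/2$ of $W^2(\A)$ with probability at least $2/3$.
\end{theo}

\begin{proof}
Let $L$ be the integer part of a small constant times $1/\eps$, and take $N$ and $\delta$ from Proposition~\ref{prop:grid}. Let $d$ be the smallest multiple of $L(N+1)$ above $\sqrt{n_0}$. For $p=1300$ and small $\eps$ we have $NL\le d^{1/200}$ and $n_0\ge9\delta^{-2}\dim\X$.

Apply Theorem~\ref{thm:encode} to $X$ and $E$, subtract the midpoint of $\mathcal S_\delta$ from the resulting matrix, and divide by an absolute constant so that the norm is at most one whenever $\norm E\le1$. This turns $\mathcal S_\delta$ into a fixed segment $[-\ell,\ell]$, and by the choice of $L$ it turns $c_1\sqrt\delta$ into a number $\ge\eps$. Each product with the new matrix or its adjoint can be obtained from two products of $G^\top G$ with real vectors.

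Let $\mathcal E$ be the event that the algorithm answers (b). By Proposition~\ref{prop:grid},
\[
\PP_0(\mathcal E)\ge\tfrac23-o(1),\qquad\PP_\theta(\mathcal E)\le\tfrac13+0.1+o(1)\quad\text{for large }\theta .
\]
Since $\frac13+0.1<0.9\cdot\frac23$, Proposition~\ref{prop:query} shows that the number of products exceeds $\frac12\cdot10^{-3}NL\log d\asymp\eps^{-3}\log n_0$. Finally, a set within Hausdorff distance $\eps/2$ of $W^2(\A)$ decides between (a) and (b).
\end{proof}

\begin{remark}
A step of the ascent method in \cite{JVW}, including its line search, needs a bounded number of products. Under the assumptions of Theorem~\ref{thm:lower}, no choice of penalty constants, starting points or boxes can therefore guarantee accuracy $\eps$ in $o(\eps^{-3}\log n_0)$ steps. In the hard matrices $B$, $C$ and $D$ are known to the algorithm in advance, and $D$ is diagonal with two distinct eigenvalues. We have not tried to optimize $p$.
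\end{remark}

\section{An Algorithm with an Error Bound}\label{sect:upper}

We now adapt the idea of \cite{Johnson} to the QNR. The first lemma combines the net of Dudley \cite{Dudley} and of Bronshteyn and Ivanov \cite{BI} with the center of gravity method of Levin and Newman.

\begin{lemma}\label{lem:convex}
Let $\mathcal C$ be a compact convex subset of the unit ball of $\R^l$, $2\le l\le5$, and let $\delta>0$ be small. Suppose that for any $\omega\in\R^l$ with $\norm\omega\le1$ an oracle returns a point of $\mathcal C$ that maximizes $p\mapsto\omega\cdot p$ up to $\delta$. Then $O(\delta^{-(l-1)/2}\log(1/\delta))$ calls yield points whose convex hull $\mathcal P$ satisfies $\dH(\mathcal P,\mathcal C)\lesssim\delta$.
\end{lemma}

\begin{proof}
Fix $y$ with $\norm y=3$ and recall that $\dist(y,\mathcal C)=\max_{\norm\omega\le1}\min_{p\in\mathcal C}\omega\cdot(y-p)$. Start with the unit ball. Call the oracle at the centroid $\omega_i$ of the current set, obtain $p_i$, and discard all $\omega$ with $(\omega-\omega_i)\cdot(y-p_i)<0$. These satisfy $\omega\cdot(y-p_i)\le\dist(y,\mathcal C)+\delta$. A cut through the centroid of a convex body removes at least the fraction $1/\e$ of its volume \cite{Gruenbaum}. After $O(\log(1/\delta))$ steps every point of the ball is thus within $\delta$ of a discarded one, and $\dist(y,\mathcal P)\le\dist(y,\mathcal C)+5\delta$.

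We do this for all $y$ in a $\sqrt\delta$-net of the sphere $\norm y=3$. The function $\dist(\cdot,\mathcal P)-\dist(\cdot,\mathcal C)$ is nonnegative and has an $O(1)$-Lipschitz gradient on $\norm y\ge2$. Its gradient at the net points is therefore $O(\sqrt\delta)$, and the function is $O(\delta)$ on the whole sphere. Given a unit vector $\omega$, let $p$ maximize $\omega\cdot p$ on $\mathcal C$ and choose $\tau>0$ with $\norm{p+\tau\omega}=3$. This point has distance $\tau$ from $\mathcal C$ and distance at least $\tau+\omega\cdot p-\max_{p'\in\mathcal P}\omega\cdot p'$ from $\mathcal P$. Hence the support functions of $\mathcal C$ and $\mathcal P$ differ by $O(\delta)$.
\end{proof}

The next lemma replaces convexity by a fixed point argument. That the solvability of quadratic systems is governed by the inertia of linear combinations is an idea developed by Agrachev and Lerario \cite{AL}.

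\begin{lemma}\label{lem:three}
Let $H_1,\dots,H_5$ be Hermitian, $H(\omega)=\sum_i\omega_iH_i$ and $Q(z)=(\langle H_iz,z\rangle)_{i=1}^5$. Let $\mathcal V$ be a subspace with $\dim\mathcal V\ge3$ and $\delta>0$. Suppose that for every unit vector $\omega\in\R^5$, compression to $\mathcal V$ increases the sum of the three smallest eigenvalues of $H(\omega)$ by at most $\delta$. Then for every unit vector $z_0$ there is a unit vector $z\in\mathcal V$ with $\norm{Q(z)-Q(z_0)}<2\delta$.
\end{lemma}

\begin{proof}
After subtracting multiples of the identity we have $Q(z_0)=0$. Let $\lambda_i(\omega)\le\mu_i(\omega)$ be the eigenvalues, in increasing order, of $H(\omega)$ and of its compression $H_{\mathcal V}(\omega)$. Let $R_\omega$ be the positive part of $2\delta I-H_{\mathcal V}(\omega)$, which is a Lipschitz function of $\omega\in S^4$. We first find a $w\in\mathcal V$ with $R_\omega w\ne0$ for all $\omega$.

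Let $w_0$ be the projection of $z_0$ onto $\mathcal V$. Suppose that $R_\omega$ has rank $j\le2$ and $R_\omega w_0=0$. Then $z_0$ is orthogonal to the first $j$ eigenvectors of $H_{\mathcal V}(\omega)$, and Ky Fan's principle gives
\[
\sum_{i\le j+1}\lambda_i(\omega)\le\sum_{i\le j}\mu_i(\omega)\le\sum_{i\le j+1}\mu_i(\omega)-2\delta,
\]
contrary to the assumption. The set of $\omega$ for which $R_\omega$ has rank at most two is compact, so $R_\omega w\ne0$ on this set for all $w$ near $w_0$.

For the other $\omega$ the kernel of $R_\omega$ has real codimension at least six, and the union of these kernels is a null set. Indeed, for fixed $\tau>0$ the set $\{\mu_3\le2\delta-\tau\}$ has a $\rho$-net of $O(\rho^{-4})$ points. Within the unit ball of $\mathcal V$, the kernels belonging to the $\rho$-neighborhood of a net point fill a volume $O(\rho^6)$, with a constant independent of $\rho$. Hence $w$ exists.

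The unit vectors $z(\omega)=R_\omega w/\norm{R_\omega w}$ depend continuously on $\omega$ and satisfy $\omega\cdot Q(z(\omega))<2\delta$. If $\norm Q\ge2\delta$ on the unit sphere of $\mathcal V$, then $\omega\mapsto Q(z(\omega))/\norm{Q(z(\omega))}$ is a map of $S^4$ to itself without fixed points, so it has nonzero degree. But it factors through a sphere of dimension at least five and is therefore null-homotopic, a contradiction.
\end{proof}

\begin{theo}\label{thm:upper}
Let $\norm\A\le1$ and $0<\eps\le1/2$. With $O(\eps^{-5}\log^2(1/\eps)\log(n/\eps))$ products one can compute the compression $\A_{\mathcal V}$ of $\A$ to a subspace $\mathcal V=\mathcal V_1\oplus\mathcal V_2$, $\mathcal V_i\subset\C^{n_i}$, such that $W^2(\A_{\mathcal V})\subset W^2(\A)$ and, with probability at least $0.9$,
\[
\dH\big(W^2(\A_{\mathcal V}),W^2(\A)\big)\le\eps .
\]
For the numerical range, $O(\eps^{-1}\log(1/\eps)\log(n/\eps))$ products give the same accuracy with the same probability.
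\end{theo}

\begin{proof}
Matrices of bounded size can be read completely, so let $n\ge10$. For a real positive definite matrix of order $n'\ge8$, $q$ Lanczos steps from a random start miss the largest eigenvalue by a relative error above $\delta$ with probability at most $1.648\sqrt{n'}\,\e^{-\sqrt\delta(2q-1)}$, see \cite[Theorem~4.2]{KW}. After a shift and the identification $\C^n=\R^{2n}$, this applies to both ends of the spectrum of a Hermitian matrix of norm $O(1)$. Taking $q\asymp\delta^{-1/2}\log(n/\delta)$, all runs below succeed together with probability at least $0.9$. Lemma~\ref{lem:convex} with $\mathcal C=W(\A)$, $l=2$ and $\delta\asymp\eps$ then proves the last claim.

Now let $\delta$ be a small constant times $\eps^2$. For $\kappa=0$ and for $\kappa=2^{-i}$, $0\le i\le\lceil\log_2(1/\delta)\rceil$, consider the five real quadratic forms
\[
Q(x,y)=\big(\norm x^2,\ \langle\kappa Ax+By,x\rangle,\ \langle\kappa Cx+Dy,y\rangle\big)\in\R\times\C^2,
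\]
as well as those obtained by interchanging the two blocks. For each such $Q$ let $\mathcal C$ be the convex hull of the points $Q(z_1)+Q(z_2)+Q(z_3)$ with orthonormal $z_1,z_2,z_3$. Its support function at $\omega$ is the sum of the three largest eigenvalues of $H(\omega)$. By interlacing, three Lanczos runs, each on the orthogonal complement of the vectors found in the preceding ones, realize the oracle with error $O(\delta)$. Apply Lemma~\ref{lem:convex} with $l=5$ to a constant multiple of $\mathcal C$, and let $\mathcal V_1$ and $\mathcal V_2$ be spanned by the components of all returned vectors. There are $O(\delta^{-2}\log^2(1/\delta))$ calls in total, which gives the stated cost, including that of forming $\A_{\mathcal V}$. For each $Q$ the assumption of Lemma~\ref{lem:three} now holds with $O(\delta)$ in place of $\delta$.

The inclusion $W^2(\A_{\mathcal V})\subset W^2(\A)$ is clear. Let $\lambda$ be an eigenvalue of $M_{x_0,y_0}$. After interchanging the blocks and changing the phase of $x_0$ if necessary, it has an eigenvector $(\rho,1)^\top$ with $0\le\rho\le1$. Choose $\kappa$ from our list and $\tau\in[1/2,1]$ with $|\rho-\kappa\tau|\le\delta$. The unit vector $(x,y)=(\tau x_0,y_0)/\sqrt{1+\tau^2}$ satisfies
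\[
\norm x,\norm y\asymp1,\qquad\langle\kappa(A-\lambda)x+By,x\rangle=O(\delta),\qquad\langle\kappa Cx+(D-\lambda)y,y\rangle=O(\delta).
\]
By Lemma~\ref{lem:three} the same holds for some unit vector $(x,y)\in\mathcal V$. For $M=M_{x/\norm x,\,y/\norm y}$ this means $(M-\lambda)(\kappa\norm x,\norm y)^\top=O(\delta)$. Thus $\det(M-\lambda)=O(\delta)$, and $M$ has an eigenvalue within $O(\sqrt\delta)\le\eps$ of $\lambda$.
\end{proof}

\end{document}
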